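\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dz}{\Delta z}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Per-Channel Energy Conservation in Filtered Optical Fibers with Unequal Widths and Phase Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed brick-walls filters can make every channel of a noiseless Nonlinear Schr\"odinger fiber conserve its own energy, up to attenuation. For $N$ channels of equal width, the largest fraction of the spectrum that can then be filled is known to be asymptotic to $1/(2N)$. It is shown that for unrestricted widths the optimum lies between $1/(N-2/3)$ and $1/(N-1+1/N)$ for every $N\ge3$, which doubles the asymptotic efficiency. The full factor of two requires an unbounded ratio of widths. The filters are then allowed to shift the phase of each channel by a multiple of $2\pi/M$. For fixed $M$, the optimum is asymptotic to $M/N$ for unrestricted widths and to $M/(2N)$ for equal widths. With $M=(2+o(1))N$ phase levels, $N$ equal channels can be decoupled without guard bands, and this number of levels is asymptotically minimal. Explicit error bounds are given for filters at a small positive spacing.
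\end{abstract}

\begin{IEEEkeywords}
Optical Kerr effect, Four wave mixing, Energy conservation, Sidon sequences, Spectral efficiency
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Four Wave Mixing (FWM) moves energy between the channels of a fiber governed by the Nonlinear Schr\"odinger Equation (NLSE). Garc\'ia, Ghozlan and Kramer~\cite{ggk} studied a fiber with brick-walls filters at vanishing spacing. They showed that the total energy is conserved, and that each channel keeps its own energy exactly when the channels satisfy a Sidon condition, as in the unequal spacing scheme of~\cite{forghieri}. Such a system is called \emph{energy-decoupled}. For $N$ channels of equal width, the optimal spectral filling efficiency satisfies~\cite[Thm.~7]{ggk}
\begin{equation}
\lim_{N\to\infty}N\eta(N)=\tfrac12 .
\label{eq:old}
\end{equation}
The lower-order terms in the underlying Sidon problem have since been sharpened, see~\cite{cot}, but this leaves the constant in~\eqref{eq:old} unchanged. Unequal widths were left open in~\cite{ggk}, where they were expected to bring little gain.

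We improve~\eqref{eq:old} in two ways. First, in the model of~\cite{ggk} with unrestricted widths, the supremum $\eta^*$ of the efficiency satisfies
\begin{equation}
N-1+\frac1N\le\frac1{\eta^*}\le N-\frac23,\qquad N\ge3 .
\label{eq:new}
\end{equation}
The optimal constant is therefore $1$. It can be approached with a positive fraction of the channels at full width, but not with a bounded ratio of widths.

Second, we let each filter apply a constant phase shift to each channel. The Sidon condition then concerns frequency and phase jointly. A fixed number $M$ of phase levels multiplies both constants, $1/2$ and $1$, by exactly $M$. About $2N$ levels decouple $N$ contiguous channels of equal width, so that the efficiency is $1$. These statements hold for all band-limited launch signals of finite energy in the limit of vanishing filter spacing, and we bound the error at small positive spacings. As in~\cite{ggk}, there is no noise and energy is measured over all time, so we make no claim about capacity.

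Reducing FWM by treating the channels differently along the line goes back at least to Inoue~\cite{inoue}, who used demultiplexers and delay lines. Removing couplings by frequent projections or phase kicks is the mechanism of quantum Zeno dynamics~\cite{facchi}, and it was proposed against quantum noise in fibers in~\cite{wu}. Our contribution on this side is an exact decoupling criterion for the NLSE and the resulting trade-off between phase levels and spectrum.

Section~\ref{sec:model} defines the filtered fiber. Section~\ref{sec:conservation} justifies the distributed limit and bounds the energy error of lumped filters. Section~\ref{sec:coupling} derives the decoupling criterion and the efficiency bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}

Between filters, the field $q(z,t)$ obeys the NLSE
\begin{equation}
\frac{\partial q}{\partial z}=\hat Dq+F(q)
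\label{eq:nlse}
\end{equation}
where
\[
\hat D=-\frac{\alpha_0}{2}-j\frac{\beta_2}{2}\frac{\partial^2}{\partial t^2},\qquad F(q)=j\gamma|q|^2q .
\]
The attenuation $\alpha_0\ge0$, the dispersion $\beta_2$ and the nonlinear coefficient $\gamma\ne0$ are real. We write $Q(\omega)=\int q(t)e^{-j\omega t}\dd t$ for the spectrum, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $|\cA|$ for the Lebesgue measure of a set.

The channels $\cW_1,\dots,\cW_N$ are pairwise disjoint nonempty sets of angular frequencies. Each is a finite union of bounded open intervals. Our upper bounds hold in this generality, while all our constructions use one interval per channel, as in~\cite{ggk}. Endpoints carry no energy and are omitted. Let $\cW=\bigcup_n\cW_n$, $W_n=|\cW_n|$ and $W_{\max}=\max_nW_n$. The \emph{spectral filling efficiency} is
\begin{equation}
\eta=\frac SL,\qquad S=\sum_{n=1}^NW_n,\qquad L=\sup\cW-\inf\cW .
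\end{equation}

Let $M\ge1$ be an integer, and give channel $n$ a phase index $s_n\in\Z_M=\Z/M\Z$. The filter $\hat H$ has the transfer function
\begin{equation}
H(\omega)=\begin{cases}e^{j2\pi s_n/M},&\omega\in\cW_n;\\0,&\omega\notin\cW.\end{cases}
\end{equation}
The brick-walls filter of~\cite{ggk} is the case $M=1$. Let $\hat P_n$ and $\hat P$ be the projections onto the signals with spectrum in $\cW_n$ and $\cW$, respectively. On $L^2_\cW=\hat PL^2$, the operator $\hat H$ is unitary and $\hat H^M$ is the identity.

Identical filters are placed at $z=\dz,2\dz,\dots$. Let $q^{(0)}\in L^2_\cW$ be the launch signal and $q^{(k)}$ the output of the $k$th filter. The signal $v^{(k)}=\hat H^{-k}q^{(k)}$ has the same channel energies as $q^{(k)}$. For $v\in L^2_\cW$ define
\begin{equation}
G_k(v)=\hat Dv+\hat H^{-k}\hat PF(\hat H^kv).
\end{equation}
We show below that the limit $\dz\to0$ is described by the \emph{distributed model}
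\begin{equation}
\frac{\partial v}{\partial z}=\overline G(v)\triangleq\frac1M\sum_{k=0}^{M-1}G_k(v),\qquad v(0)=q^{(0)} .
\label{eq:dist}
\end{equation}
For $M=1$ the right side is $\hat Dv+\hat PF(v)$. This is the NLSE with infinite attenuation outside $\cW$ that is studied in~\cite{ggk}.

\section{Energy Conservation}\label{sec:conservation}

Let $E_0=\|q^{(0)}\|^2$ and $R=\sqrt{E_0}$, and set
\begin{equation}
\Gamma=\frac{|\gamma|SE_0}{2\pi},\quad
\Omega=\sup_{\omega\in\cW}\frac{\alpha_0+|\beta_2|\omega^2}{2},\quad
\Lambda=\Omega+3\Gamma .
\end{equation}

\subsection{Distributed Filters}

The norm $\|q\|_A=\frac1{2\pi}\int|Q(\omega)|\dd\omega$ is submultiplicative and bounds $\sup_t|q(t)|$. On the ball $B_R=\{v\in L^2_\cW:\|v\|\le R\}$, the Cauchy--Schwarz inequality gives $|\gamma|\|v\|_A^2\le\Gamma$. For complex $x,y$ we have
\begin{equation}
\bigl||x|^2x-|y|^2y\bigr|\le3\max(|x|,|y|)^2\,|x-y| .
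\label{eq:cubic}
\end{equation}
Hence, for $v,v'\in B_R$,
\begin{equation}
\|G_k(v)\|\le\Lambda R,\quad\|G_k(v)-G_k(v')\|\le\Lambda\|v-v'\|
\label{eq:lip}
\end{equation}
and the same bounds hold for $\overline G$. The next lemma extends~\cite[Thm.~2]{ggk} to all $M$.

\begin{lemma}\label{lem:total}
For every launch signal in $L^2_\cW$, equation~\eqref{eq:dist} has a unique solution for $z\ge0$, and $\|v(z)\|^2=E_0e^{-\alpha_0z}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:lip}, $\overline G$ is bounded and Lipschitz on every ball, so a unique solution exists as long as its norm stays bounded. The number
\[
\langle\hat H^{-k}\hat PF(\hat H^kv),v\rangle=j\gamma\int|\hat H^kv|^4\dd t
\]
is purely imaginary. Therefore $2\Re\langle\overline G(v),v\rangle=-\alpha_0\|v\|^2$, which gives the energy law and global existence.
\end{proof}

\begin{definition}
For $\lambda\in\R^N$, let $J_\lambda(v)=\sum_n\lambda_n\|\hat P_nv\|^2$. The weight vector $\lambda$ is \emph{conserved} if every solution of~\eqref{eq:dist} satisfies
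\[
J_\lambda(v(z))=e^{-\alpha_0z}J_\lambda(v(0)).
\]
The system is \emph{energy-decoupled} if every $\lambda$ is conserved.
\end{definition}

For $M=1$ this is the notion of decoupling in~\cite{ggk}. By Lemma~\ref{lem:total}, the all-ones vector is always conserved.

\subsection{Lumped Filters}

\begin{theorem}\label{th:lumped}
Let $q^{(0)}\in L^2_\cW$ and $\Gamma\dz\le1/4$, and put $\delta=M\Lambda\dz$. At $z=k\dz$ we have
\begin{equation}
\|v^{(k)}-v(z)\|\le4\delta e^{\Lambda z}\sqrt{E_0}.
\label{eq:conv}
\end{equation}
Moreover, every conserved $\lambda\in[-1,1]^N$ satisfies
\begin{equation}
\bigl|J_\lambda(q^{(k)})-e^{-\alpha_0z}J_\lambda(q^{(0)})\bigr|\le\delta(4+3\Lambda z)E_0 .
\label{eq:err}
\end{equation}
\end{theorem}

\begin{proof}
We use the classical method of averaging. Consider first one fiber section with input $u\in B_R$, and write~\eqref{eq:nlse} as
\begin{equation}
q(z)=e^{z\hat D}u+\int_0^ze^{(z-y)\hat D}F(q(y))\dd y .
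\label{eq:duhamel}
\end{equation}
The operator $e^{z\hat D}$ increases neither $\|\cdot\|$ nor $\|\cdot\|_A$, and $F$ is Lipschitz on bounded sets for the sum of these norms. The solution thus exists while both norms stay bounded. The usual energy law of the NLSE gives $\|q(z)\|\le R$. From~\eqref{eq:duhamel},
\[
\|q(z)\|_A\le\|u\|_A+|\gamma|\int_0^z\|q(y)\|_A^3\dd y .
\]
Comparison with $x'=|\gamma|x^3$ yields
\[
|\gamma|\|q(z)\|_A^2\le\frac{\Gamma}{1-2\Gamma z}\le2\Gamma,\qquad0\le z\le\dz .
\]
Using~\eqref{eq:duhamel} again, we get $\|q(z)-u\|\le(\Omega+2\Gamma)Rz\le\Lambda Rz$. The derivative of $\hat Pq$ is $\hat D\hat Pq+\hat PF(q)$. By~\eqref{eq:cubic}, its distance from $G_0(u)$ is at most
\[
(\Omega+6\Gamma)\|q(z)-u\|\le2\Lambda^2Rz .
\]
Now take $u=q^{(k)}$, so that $v^{(k+1)}=\hat H^{-k}\hat Pq(\dz)$. By induction all $v^{(k)}$ lie in $B_R$, and
\begin{align}
\|v^{(k+1)}-v^{(k)}\|&\le\delta R/M,\label{eq:step1}\\
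\|v^{(k+1)}-v^{(k)}-\dz\,G_k(v^{(k)})\|&\le\delta^2R/M^2 .\label{eq:step2}
\end{align}

Next, sum~\eqref{eq:step2} over $M$ consecutive sections. By~\eqref{eq:lip} and~\eqref{eq:step1}, replacing $v^{(k+i)}$ by $v^{(k)}$ in $\dz\,G_{k+i}$ costs at most $i\delta^2R/M^2$. Since $G_k$ has period $M$ in $k$ and $\sum_{i=0}^{M-1}(1+i)\le M^2$, we obtain
\[
\|v^{(k+M)}-v^{(k)}-M\dz\,\overline G(v^{(k)})\|\le\delta^2R .
\]
Let $\Psi$ be the solution map of~\eqref{eq:dist} over the distance $M\dz$. By~\eqref{eq:lip}, $\|\Psi(u)-u-M\dz\,\overline G(u)\|\le\delta^2R/2$ on $B_R$. Hence
\begin{equation}
\|v^{(k+M)}-\Psi(v^{(k)})\|\le\tfrac32\delta^2R .
\label{eq:block}
\end{equation}

Finally, write $k=k_0+iM$ with $0\le k_0<M$, so that $i\delta\le\Lambda z$. By~\eqref{eq:lip} and~\eqref{eq:step1}, $\|v^{(k_0)}-v(k_0\dz)\|\le2\delta R$. By Gr\"onwall's inequality, $\Psi$ has Lipschitz constant $e^\delta$ on $B_R$. Iterating~\eqref{eq:block} bounds the left side of~\eqref{eq:conv} by
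\[
2\delta Re^{i\delta}+\frac32\delta^2R\,\frac{e^{i\delta}-1}{e^\delta-1}\le4\delta Re^{\Lambda z}.
\]
For~\eqref{eq:err}, note that $J_\lambda$ has Lipschitz constant $2R$ on $B_R$ and that $J_\lambda\circ\Psi=e^{-\alpha_0M\dz}J_\lambda$. The error at index $k_0$ is at most $4\delta R^2$. By~\eqref{eq:block}, each of the $i$ blocks adds at most $3\delta^2R^2$.
\end{proof}

\begin{remark}
For $M=1$ and the all-ones vector, \eqref{eq:err} shows that the filters remove energy $\mathcal O(\dz)$ over a fixed distance, as argued informally in~\cite{ggk}. In an energy-decoupled system we may choose the signs $\lambda_n=\pm1$ freely. The right side of~\eqref{eq:err} then bounds the sum of the absolute energy errors of all channels.
\end{remark}

\section{Energy Exchange Between Channels}\label{sec:coupling}

\subsection{Conditions for Decoupling}

Represent channel $n$ by the set $\cV_n=\cW_n\times\{s_n\}$ in the group $\R\times\Z_M$. Sums and differences of sets are taken elementwise. We call a quadruple of indices $(a,b,c,d)$ \emph{mixing} if
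\begin{equation}
(\cV_a+\cV_b)\cap(\cV_c+\cV_d)\ne\emptyset .
\end{equation}
The following criterion generalizes~\cite[Lemma~5]{ggk}.

\begin{lemma}\label{lem:crit}
A vector $\lambda$ is conserved if and only if $\lambda_a+\lambda_b=\lambda_c+\lambda_d$ for every mixing quadruple. Consequently, the following are equivalent:
\begin{enumerate}
\item[(i)] the system is energy-decoupled;
\item[(ii)] every mixing quadruple has $\{a,b\}=\{c,d\}$;
\item[(iii)] the sets $\cV_a-\cV_c$ with $a\ne c$ are pairwise disjoint, and they are disjoint from every $\cV_n-\cV_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_n=\hat P_nv$ have spectrum $V_n$, and define
\begin{align}
I_{abcd}&=\int v_av_bv_c^*v_d^*\dd t\nonumber\\
&=\frac1{(2\pi)^3}\int(V_a*V_b)(V_c*V_d)^*\dd\omega .
\label{eq:I}
\end{align}
In $\hat P_dG_k(v)$, the term $j\gamma\hat P_d(v_av_bv_c^*)$ carries the factor $e^{j2\pi k(s_a+s_b-s_c-s_d)/M}$. It survives the average over $k$ exactly when $s_a+s_b=s_c+s_d$. Let $\sum'$ run over these quadruples. Using $I_{abcd}=I_{bacd}=I_{abdc}=I_{cdab}^*$, we find
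\begin{align}
\frac{\mathrm dJ_\lambda}{\mathrm dz}+\alpha_0J_\lambda
&=2\Re\Bigl\{j\gamma{\sum}'\lambda_dI_{abcd}\Bigr\}\nonumber\\
&=\frac{j\gamma}2{\sum}'(\lambda_c+\lambda_d-\lambda_a-\lambda_b)I_{abcd}.
\label{eq:dJ}
\end{align}
By~\eqref{eq:I}, only mixing quadruples contribute. This proves sufficiency.

Conversely, let $\lambda$ be conserved and let $(a,b,c,d)$ be mixing. Let the spectra of $u_1,\dots,u_4$ be the indicator functions of $\cW_a,\cW_b,\cW_c,\cW_d$, and launch $\sum_{i=1}^4e^{j\phi_i}u_i$. At $z=0$, the right side of~\eqref{eq:dJ} is a trigonometric polynomial in $\phi_1,\dots,\phi_4$ that vanishes identically. Whether or not some indices coincide, its coefficient of $e^{j(\phi_1+\phi_2-\phi_3-\phi_4)}$ is
\[
2j\gamma(\lambda_c+\lambda_d-\lambda_a-\lambda_b)\int u_1u_2u_3^*u_4^*\dd t .
\]
Write the integral as in~\eqref{eq:I}. Both convolutions are nonnegative, and both are positive on the nonempty open set $(\cW_a+\cW_b)\cap(\cW_c+\cW_d)$. The integral is thus positive, and $\lambda_a+\lambda_b=\lambda_c+\lambda_d$.

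This equation holds for all $\lambda$ exactly when $\{a,b\}=\{c,d\}$, so (i) and (ii) are equivalent. Finally, $(a,b,c,d)$ is mixing exactly when $\cV_a-\cV_c$ meets $\cV_d-\cV_b$, so (ii) and (iii) are equivalent.
\end{proof}

In particular, in an energy-decoupled system every real number lies in at most $M$ of the sets $\cW_a-\cW_c$ with $a\ne c$.

\subsection{Example: A System Without Guard Bands}

We use the quadratic construction of Erd\H{o}s and Tur\'an~\cite{et}. Let $p$ be an odd prime and $a,b,c,d\in\{1,\dots,p\}$. If
\begin{equation}
a+b\equiv c+d,\qquad a^2+b^2\equiv c^2+d^2\pmod p
\label{eq:parabola}
\end{equation}
then $ab\equiv cd$. Both pairs are thus the roots of the same quadratic polynomial modulo $p$, and $\{a,b\}=\{c,d\}$.

\begin{theorem}\label{th:full}
Let $N\ge3$ and $\cW_n=((n-1)W,nW)$ for $n=1,\dots,N$, so that $\eta=1$. For every prime $p\ge N$, the system with $M=2p$ and $s_n=n^2\bmod 2p$ is energy-decoupled. No choice of phase indices decouples these channels if $M<2N-3$.
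\end{theorem}

\begin{proof}
A mixing quadruple satisfies $|a+b-c-d|\le1$ and $a^2+b^2\equiv c^2+d^2\pmod{2p}$. The congruence shows that $a+b-c-d$ is even, so it is zero. Hence~\eqref{eq:parabola} holds, and Lemma~\ref{lem:crit}(ii) applies.

For the converse, the number $3W/2$ lies in the $N-1$ sets $\cW_{n+1}-\cW_n=(0,2W)$ and in the $N-2$ sets $\cW_{n+2}-\cW_n=(W,3W)$. Decoupling therefore requires $M\ge2N-3$.
\end{proof}

By the prime number theorem, the least sufficient $M$ is $(2+o(1))N$. The filter of Theorem~\ref{th:full} simply multiplies channel $n$ by $e^{j\pi n^2/p}$. Self- and cross-phase modulation remain present in~\eqref{eq:dist}, but they move no energy between channels.

\subsection{Spectral Efficiency for Arbitrary Widths}

Let $\eta^*(N,M)$ be the supremum of $\eta$ over energy-decoupled systems with $N$ channels and $M$ phase levels. The upper bound is a count of differences. A discrete analogue appears in~\cite[Lemma~3.1]{cl}.

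\begin{lemma}\label{lem:upper}
Every energy-decoupled system satisfies
\begin{equation}
ML\ge(N-1)S+W_{\max}.
\label{eq:count}
\end{equation}
\end{lemma}

\begin{proof}
Let $n$ be a widest channel. By Lemma~\ref{lem:crit}(iii), the set $\cV_n-\cV_n$ and the sets $\cV_a-\cV_c$ with $a\ne c$ are disjoint subsets of $(-L,L)\times\Z_M$, which has measure $2ML$. The one-dimensional Brunn--Minkowski inequality gives $|\cW_a-\cW_c|\ge W_a+W_c$ for all $a,c$. Our sets thus have total measure at least $2W_{\max}+2(N-1)S$.
\end{proof}

To approach~\eqref{eq:count}, we first treat the narrow channels as points.

\begin{definition}
A \emph{skeleton} of span $L_0$ consists of $K\ge1$ cells $\cC_i=(m_i,m_i+1)\times\{0\}$ with $m_i\in\Z$, and $N-K$ points $y_l\in\Z\times\Z_M$, all with frequencies in $[0,L_0]$, such that the sets
\begin{equation}
(-1,1)\times\{0\},\quad\cC_i-\cC_{i'}\ (i\ne i'),\quad\pm(y_l-\cC_i)
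\label{eq:skel}
\end{equation}
are pairwise disjoint.
\end{definition}

The differences between the points may repeat. The next lemma separates them at an arbitrarily small cost.

\begin{lemma}\label{lem:skel}
Given a skeleton with $N\ge3$, and $0<\epsilon\le1/5$, there is an energy-decoupled system of $N$ intervals with $L\le L_0+\epsilon$ in which $K$ channels have the width $W_{\max}=1-4\epsilon$. If $M=1$ and the $y_l$ form an arithmetic progression, the other widths can be taken to be at least $\epsilon/(4N)$.
\end{lemma}

\begin{proof}
Replace $\cC_i$ by the wide channel $(m_i+2\epsilon,m_i+1-2\epsilon)\times\{0\}$. Replace $y_l$, $l=1,\dots,N-K$, by the narrow channel
\[
y_l+\bigl(\mathcal J_l\times\{0\}\bigr),\qquad\mathcal J_l=\bigl(2e_l\sigma,(2e_l+1)\sigma\bigr).
\]
In general, take $e_l=2^l$ and $\sigma=2^{-N-2}\epsilon$. In the case of an arithmetic progression, take instead a prime $p\in[N,2N]$, $e_l=l^2\bmod p$ and $\sigma=\epsilon/(2p)$. In both cases $\mathcal J_l\subset(0,\epsilon)$. The channels are disjoint in frequency: the $m_i$ are distinct, and either the $\mathcal J_l$ are disjoint or the $y_l$ are distinct integers.

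A mixing quadruple of narrow channels has $y_a+y_b=y_c+y_d$, because $2\epsilon<1$, and then $e_a+e_b=e_c+e_d$. This forces $\{a,b\}=\{c,d\}$, by binary expansion in the first case and by~\eqref{eq:parabola} in the second. The difference sets of distinct narrow channels are therefore pairwise disjoint.

We check the rest of Lemma~\ref{lem:crit}(iii). Every $\cV_n-\cV_n$ is contained in the difference set of a wide channel with itself. Every difference set involving a wide channel lies in the corresponding set of~\eqref{eq:skel}. It remains to show that these sets avoid the difference set of two narrow channels $l\ne l'$. The frequencies of the latter differ from that of $y_l-y_{l'}$ by less than $\epsilon$.

The frequencies of a wide--narrow difference stay at distance at least $\epsilon$ from $\Z$, so there is no overlap. A wide--wide difference, with $i=i'$ allowed, is
\[
(m_i-m_{i'}-1+4\epsilon,\;m_i-m_{i'}+1-4\epsilon)\times\{0\}.
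\]
An overlap would force $y_l-y_{l'}=(m_i-m_{i'},0)$. Then $y_l-\cC_i=y_{l'}-\cC_{i'}$, which is excluded in a skeleton.
\end{proof}

Letting $\epsilon\to0$ shows that a skeleton gives $\eta^*(N,M)\ge K/L_0$. We can now prove our main result.

\begin{theorem}\label{th:main}
For brick-walls filters without phase shifts and every $N\ge3$,
\begin{equation}
\frac3{3N-2}\le\eta^*(N,1)\le\frac N{N^2-N+1}.
\label{eq:main1}
\end{equation}
For every $N\ge3$ and $M\ge1$,
\begin{equation}
\frac1{\lceil N/M\rceil}\le\eta^*(N,M)\le\frac{MN}{N^2-N+1}.
\label{eq:mainM}
\end{equation}
The lower bounds are approached with one interval per channel. In particular, for every fixed $M$,
\begin{equation}
\lim_{N\to\infty}N\eta^*(N,M)=M .
\end{equation}
\end{theorem}

\begin{proof}
Both upper bounds follow from~\eqref{eq:count} and $W_{\max}\ge S/N$.

For the lower bound in~\eqref{eq:main1}, let $\ell=N-2$. Take three cells with
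\[
(m_1,m_2,m_3)=(0,\;2\ell+2,\;3\ell+3)
\]
and the $N-3$ points $y=2,3,\dots,\ell$. The sets in~\eqref{eq:skel} that lie to the right of $(-1,1)$ are located as follows:
\[
\begin{array}{c|c}
\text{sets}&\text{contained in}\\\hline
y-\cC_1&(1,\ \ell)\\
\cC_3-\cC_2&(\ell,\ \ell+2)\\
\cC_2-y&(\ell+2,\ 2\ell+1)\\
\cC_2-\cC_1&(2\ell+1,\ 2\ell+3)\\
\cC_3-y&(2\ell+3,\ 3\ell+2)\\
\cC_3-\cC_1&(3\ell+2,\ 3\ell+4).
\end{array}
\]
Within a row, different points $y$ give disjoint unit intervals. The remaining sets are the negatives of those listed. We thus have a skeleton with $K=3$ and $L_0=3\ell+4=3N-2$.

For the lower bound in~\eqref{eq:mainM}, let $\ell=\lceil N/M\rceil$. Take the single cell with $m_1=0$, and any $N-1$ of the $M\ell-1$ points
\[
(x,s)\in\{1,\dots,\ell\}\times\Z_M,\qquad(x,s)\ne(1,0).
\]
The sets $(x-1,x)\times\{s\}$ and their negatives are pairwise disjoint and avoid $(-1,1)\times\{0\}$. This is a skeleton with $K=1$ and $L_0=\ell$.
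\end{proof}

These skeletons have at most three wide channels, but the gain does not depend on having so few. We use Ruzsa's Sidon sequence~\cite{ruzsa}. Let $\xi$ be a primitive root modulo a prime $p$. For $i=1,\dots,p-1$, define the integer $r_i\in[0,p(p-1))$ by
\begin{equation}
r_i\equiv i\pmod{p-1},\qquad r_i\equiv\xi^i\pmod p .
\label{eq:ruzsa}
\end{equation}
The $r_i$ are distinct modulo $p$. The residue of $r_a+r_b$ modulo $p(p-1)$ determines the product and the sum of $\xi^a$ and $\xi^b$ modulo $p$, and hence it determines $\{a,b\}$.

\begin{theorem}\label{th:fraction}
Let $M=1$, $0<\theta<1$ and $0<\epsilon\le1/5$. For all large $N$ there are energy-decoupled systems of $N$ intervals in which $\lfloor\theta N\rfloor$ channels have the maximum width, all ratios of widths are at most $4N/\epsilon$, and
\begin{equation}
\liminf_{N\to\infty}N\eta\ge\frac{1-4\epsilon}{1+3\theta}.
\end{equation}
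\end{theorem}

\begin{proof}
Let $K=\lfloor\theta N\rfloor$, and let $p$ be the least odd prime above $K$, so that $p/N\to\theta$. Take $m_i=2r_i$ for $i\le K$, and $y_l=4p^2+pl$ for $l=1,\dots,N-K$.

The numbers $m_i-m_{i'}$ with $i\ne i'$ are distinct, even and nonzero. The sets $\cC_i-\cC_{i'}$ and $(-1,1)$ are therefore disjoint, and they lie in $(-2p^2,2p^2)$. The unit intervals $y_l-\cC_i$ lie above $2p^2$. They are disjoint because the $m_i$ are distinct modulo $p$. This is a skeleton with
\[
L_0=4p^2+p(N-K)=(1+o(1))\,\theta(1+3\theta)N^2 .
\]
Lemma~\ref{lem:skel} gives $\eta\ge(1-4\epsilon)K/(L_0+\epsilon)$ and the bound on the ratios.
\end{proof}

One might hope to exceed $M/N$ by conserving $N$ linear combinations of the energies of many sub-bands, instead of $N$ individual energies. This does not change the constant.

\begin{theorem}\label{th:dim}
Consider a system with any number of channels whose conserved weight vectors form a space of dimension $N'\ge2$. Then $\eta<M/(N'-1)$.
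\end{theorem}

\begin{proof}
Conlon and Lim~\cite[Thm.~1.2]{cl} proved the following for $d\ge2$. If a finite set $\cA\subset\R^d$ lies in no affine hyperplane, and its cardinality $\#\cA$ is large enough in terms of $d$, then
\[
\#(\cA-\cA)\ge\Bigl(2d-2+\frac1{d-1}\Bigr)\#\cA-(2d^2-4d+3).
\]
Complete the all-ones vector to a basis of the conserved vectors by $\lambda^{(1)},\dots,\lambda^{(N'-1)}$. For $\sigma>0$, let
\[
\cA=\bigcup_n\bigl\{(\omega,\lambda^{(1)}_n,\dots,\lambda^{(N'-1)}_n):\omega\in\cW_n\cap\sigma\Z\bigr\}.
\]
Then $\#\cA=S/\sigma+\mathcal O(1)$. For small $\sigma$, every channel contains two grid points. An affine function that vanishes on $\cA$ is then independent of $\omega$, and it is zero by linear independence of the basis. So $\cA$ lies in no affine hyperplane.

By Lemma~\ref{lem:crit}, the difference of two points of $\cA$ is determined by the differences of their frequencies and of their phase indices. Hence $\#(\cA-\cA)\le M(2L/\sigma+1)$. Taking $d=N'$ and $\sigma\to0$ gives $2ML\ge(2N'-2+1/(N'-1))S$.
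\end{proof}

\subsection{Spectral Efficiency for Comparable Widths}

Let $\eta^*_\rho(N,M)$ be the supremum of $\eta$ over energy-decoupled systems with $W_a\le\rho W_b$ for all $a,b$. We adapt the window argument of~\cite{et}. Since a channel may consist of many intervals, we need a local form of the Brunn--Minkowski inequality. Its proof follows the degree-sum proof of Mantel's theorem on triangle-free graphs.

\begin{lemma}\label{lem:local}
Let $\cA$ and $\cB$ be nonempty finite unions of bounded open intervals. Define the measure
\[
\mu_{\cA,\cB}(\cI)=\Bigl(\frac1{|\cA|}+\frac1{|\cB|}\Bigr)\bigl|\{(x,y)\in\cA\times\cB:x-y\in\cI\}\bigr| .
\]
Then $\cA-\cB$ can be partitioned into intervals $\cI$ with
\[
\mu_{\cA,\cB}(\cI)\le|\cI|\le2(|\cA|+|\cB|).
\]
\end{lemma}

\begin{proof}
The total mass of $\mu_{\cA,\cB}$ is $w=|\cA|+|\cB|$. A connected component of $\cA-\cB$ of length at least $w$ can be cut into intervals with lengths in $[w,2w]$, and these satisfy the claim.

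Now take a shorter component. After translating $\cB$, it is $(0,\tau)$. Its endpoints are not in $\cA-\cB$, so $\cA$ is disjoint from $\cB$ and from $\cB+\tau$. Define
\begin{gather*}
\mathcal E=\{(x,y)\in\cA\times\cB:0<x-y<\tau\},\\
f(x)=|\cB\cap(x-\tau,x)|,\qquad g(y)=|\cA\cap(y,y+\tau)| .
\end{gather*}
For $(x,y)\in\mathcal E$, the three sets
\[
\cA\cap(y,y+\tau),\quad\cB\cap(y,x),\quad\bigl(\cB\cap(x-\tau,y)\bigr)+\tau
\]
are disjoint subsets of $(y,y+\tau)$. Thus $f(x)+g(y)\le\tau$. We integrate over $\mathcal E$ and apply the Cauchy--Schwarz inequality, using $\int_\cA f=\int_\cB g=|\mathcal E|$:
\[
\tau|\mathcal E|\ge\int_\cA f^2+\int_\cB g^2\ge|\mathcal E|^2\Bigl(\frac1{|\cA|}+\frac1{|\cB|}\Bigr).
\]
This gives $\mu_{\cA,\cB}((0,\tau))\le\tau$.
\end{proof}

\begin{lemma}\label{lem:window}
With $C=8MW_{\max}+2S$, every energy-decoupled system satisfies
\begin{equation}
\sqrt2\,\sum_{n=1}^N\sqrt{W_n}\le\sqrt{ML}+\sqrt C .
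\label{eq:window}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\sum_{a,b}\mu_{\cW_a,\cW_b}$. The terms with $a=b$ have total mass $2S$. For an interval $\cI$, let $\cI^+$ be its extension by $4W_{\max}$ on each side. Lemma~\ref{lem:local} gives
\[
\mu_{\cW_a,\cW_b}(\cI)\le|(\cW_a-\cW_b)\cap\cI^+| .
\]
Each number lies in at most $M$ of the sets $\cW_a-\cW_b$ with $a\ne b$, so
\begin{equation}
\mu(\cI)\le M|\cI|+C .
\label{eq:mu}
\end{equation}
Let $h=\sum_nW_n^{-1/2}1_{\cW_n}$, and average~\eqref{eq:mu} over $\cI=(-\tau,\tau)$ for $0<\tau<T$. Since $1/W_a+1/W_b\ge2/\sqrt{W_aW_b}$, we obtain
\begin{align*}
MT+C&\ge2\iint h(x)h(y)\Bigl(1-\frac{|x-y|}T\Bigr)_+\dd x\dd y\\
&=\frac2T\|h*1_{(0,T)}\|^2\ge\frac{2T}{L+T}\Bigl(\sum_n\sqrt{W_n}\Bigr)^2 .
\end{align*}
The last step is the Cauchy--Schwarz inequality on an interval of length $L+T$. The choice $T=\sqrt{CL/M}$ yields~\eqref{eq:window}.
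\end{proof}

\begin{theorem}\label{th:ratio}
For every fixed $M$, channels of equal width satisfy
\begin{equation}
\lim_{N\to\infty}N\eta^*_1(N,M)=\frac M2 .
\label{eq:equal}
\end{equation}
For every fixed $M$ and $\rho\ge1$,
\begin{align}
\limsup_{N\to\infty}N\eta_\rho^*(N,M)&\le M\,\frac{(1+\sqrt\rho)^2}{8\sqrt\rho},\label{eq:rho}\\
\limsup_{N\to\infty}N\eta_\rho^*(N,M)&<M .\label{eq:strict}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crit}, decoupling is invariant under translation and scaling of the frequency axis. Scale so that $1\le W_n\le\rho$. Summing $(\sqrt{W_n}-1)(\sqrt\rho-\sqrt{W_n})\ge0$ over $n$ gives the Kantorovich-type bound
\[
(1+\sqrt\rho)\sum_n\sqrt{W_n}\ge S+N\sqrt\rho\ge2\rho^{1/4}\sqrt{NS}.
\]
We have $C=\mathcal O(N)$ and $\sum_n\sqrt{W_n}\ge N$. Hence~\eqref{eq:window} implies $ML\ge(2-o(1))(\sum_n\sqrt{W_n})^2$. The two bounds together prove~\eqref{eq:rho}, and thus the upper bound in~\eqref{eq:equal}.

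For the lower bound in~\eqref{eq:equal}, we reduce a Sidon sequence modulo a subgroup, as is done for generalized Golomb rulers~\cite{cmt}, and keep the discarded digit as the phase. Let $p$ be the least prime with $p>N$ and $p\equiv1\pmod M$. By the prime number theorem for arithmetic progressions, $p/N\to1$. Put $B=p(p-1)/M$, and write the first $N$ numbers~\eqref{eq:ruzsa} as
\[
r_n=x_n+Bs_n,\qquad0\le x_n<B,\quad0\le s_n<M .
\]
The $x_n$ are distinct because $p$ divides $B$. Give the channel $(2x_n,2x_n+1)$ the phase index $s_n$. A mixing quadruple has $x_a+x_b=x_c+x_d$ and $s_a+s_b\equiv s_c+s_d\pmod M$. Then $r_a+r_b\equiv r_c+r_d\pmod{p(p-1)}$, so $\{a,b\}=\{c,d\}$. The system is decoupled, and $N\eta\ge N^2/(2B)\to M/2$.

Suppose now that~\eqref{eq:strict} fails. By~\eqref{eq:mainM}, there is a sequence of systems with ratio at most $\rho$ for which $N\to\infty$ and $NS/(ML)\to1$. Normalize so that $\cW\subset[0,1]$ and $L=1$. Let $f_N$ and $g_N$ be the probability measures whose densities on $\cW_n$ are $1/S$ and $1/(NW_n)$, respectively. Then $f_N\le\rho g_N$ and $g_N\le\rho f_N$. The measure in~\eqref{eq:mu} is
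\[
\mu=NS\,(f_N*\tilde g_N+g_N*\tilde f_N)
\]
where the tilde denotes reflection about $0$.

Pass to a subsequence with weak limits $f$ and $g$, and let $\nu=f*\tilde g+g*\tilde f$. Since $C/(NS)\le(8M+2)/N\to0$, the bound~\eqref{eq:mu} gives $\nu(\cI)\le|\cI|$ for all open intervals. As $\nu$ has mass $2$ and is supported in $[-1,1]$, its density is $1_{[-1,1]}$.

We still have $f\le\rho g$, so $f*\tilde f\le\rho\nu$. For every $T>0$,
\[
\Bigl\|f*\frac{1_{(0,T)}}{T}\Bigr\|^2=\int\frac1T\Bigl(1-\frac{|x|}T\Bigr)_+\dd(f*\tilde f)(x)\le\rho .
\]
Letting $T\to0$ and using weak compactness in $L^2$ shows that $f$ has a square-integrable density. The same holds for $g$. A convolution of two $L^2$ functions is continuous, so $\nu$ has a density that is continuous on $\R$. This contradicts the jump of $1_{[-1,1]}$.
\end{proof}

\begin{remark}
For $M=1$, equation~\eqref{eq:equal} extends~\eqref{eq:old} to channels made of several intervals. The right side of~\eqref{eq:rho} is about $0.515$ for $\rho=2$ and equals $9/16$ for $\rho=4$. The expectation of a small gain in~\cite{ggk} is thus correct for moderate ratios, although it fails for unrestricted widths.
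\end{remark}

\subsection{Numerical Examples}

Consider five channels without phase shifts. The equal-width system of~\cite{ggk} has $\eta=5/23\approx0.217$. The channels
\[
(0,10),\ (22,23),\ (33,34),\ (88,98),\ (132,142)
\]
have $\eta=32/142\approx0.225$. Their positive difference sets are
\begin{gather*}
(10,12),\ (12,23),\ (23,34),\ (34,54),\ (54,65),\\
(65,76),\ (78,98),\ (98,109),\ (109,120),\ (122,142).
\end{gather*}
These are disjoint and avoid $(-10,10)$, so the system is energy-decoupled. With $M=10$ and phase indices $(1,4,9,6,5)$, Theorem~\ref{th:full} decouples five equal channels with $\eta=1$.

Table~\ref{tab:eff} compares~\eqref{eq:main1} with the best equal-width systems built from integer Sidon sequences. Their efficiency is $N/(2G+1)$, where $G$ is the length of a shortest Golomb ruler with $N$ marks; see~\cite{cot} and its references.

\begin{table}[htbp]\centering
\caption{Spectral filling efficiency without phase shifts}
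\label{tab:eff}
\begin{tabular}{|c|c|c|c|c|}
\hline
$N$&$G$&Equal widths&Lower bound~\eqref{eq:main1}&Upper bound~\eqref{eq:main1}\\\hline
5&11&0.2174&0.2308&0.2381\\
6&17&0.1714&0.1875&0.1935\\
10&55&0.0901&0.1071&0.1099\\
28&585&0.0239&0.0366&0.0370\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For distributed brick-walls filters and unrestricted channel widths, we have determined the reciprocal of the optimal efficiency to within $1/3$ for every $N\ge3$. The optimum is asymptotic to $1/N$, twice the value for equal widths. A fixed number $M$ of phase levels multiplies both asymptotic values by $M$, and $(2+o(1))N$ levels remove the need for guard bands. The filter spacing that Theorem~\ref{th:lumped} requires for a given energy error is proportional to $1/M$ when the other parameters are fixed.

We have not determined $\eta^*(N,1)$ exactly for $N\ge5$. We also do not know whether, without phase shifts, a bounded ratio of widths allows a constant strictly between $1/2$ and $1$. Finally, turning per-channel energy conservation into achievable rates will require a treatment of noise and of finite time intervals.

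\begin{thebibliography}{10}

\bibitem{ggk}
J.~Garc\'ia, H.~Ghozlan, and G.~Kramer, ``Energy conservation in optical fibers with distributed brick-walls filters,'' \emph{J. Lightw. Technol.}, doi:10.1109/JLT.2017.2785316, arXiv:1707.05018.

\bibitem{forghieri}
F.~Forghieri, R.~W. Tkach, A.~R. Chraplyvy, and D.~Marcuse, ``Reduction of four-wave mixing crosstalk in WDM systems using unequally spaced channels,'' \emph{IEEE Photon. Technol. Lett.}, vol.~6, pp. 754--756, 1994.

\bibitem{cot}
D.~Carter, K.~O'Bryant, and T.~Tao, ``On the diameter and distribution of Sidon sets,'' arXiv:2610.36207, 2026.

\bibitem{inoue}
K.~Inoue, ``Suppression technique for fiber four-wave mixing using optical multi-/demultiplexers and a delay line,'' \emph{J. Lightw. Technol.}, vol.~11, pp. 455--461, 1993.

\bibitem{facchi}
P.~Facchi and S.~Pascazio, ``Quantum Zeno dynamics: mathematical and physical aspects,'' \emph{J. Phys. A}, vol.~41, 2008, arXiv:0903.3297.

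\bibitem{wu}
L.-A. Wu and D.~A. Lidar, ``Overcoming quantum noise in optical fibers,'' \emph{Phys. Rev. A}, vol.~70, 2004, arXiv:quant-ph/0307178.

\bibitem{et}
P.~Erd\H{o}s and P.~Tur\'an, ``On a problem of Sidon in additive number theory, and on some related problems,'' \emph{J. London Math. Soc.}, vol.~16, pp. 212--215, 1941.

\bibitem{cl}
D.~Conlon and J.~Lim, ``Difference sets in $\mathbb R^d$,'' arXiv:2110.09053.

\bibitem{ruzsa}
I.~Z. Ruzsa, ``Solving a linear equation in a set of integers I,'' \emph{Acta Arith.}, vol.~65, pp. 259--282, 1993.

\bibitem{cmt}
Y.~Caicedo, C.~A. Martos, and C.~A. Trujillo, ``$g$-Golomb rulers,'' \emph{Rev. Integr. Temas Mat.}, vol.~33, 2015.

\end{thebibliography}

\end{document}
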